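# Faster Algorithms and Conditional Lower Bounds for the Swap Distance to Single-Peaked Domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Faliszewski, Sornat, Szufa, and Wąs compute the swap distance $d$ from a vote over $m$ candidates to the single-peaked domain with a given axis in time $O(m^2)$. For a tree with $k$ leaves they need time $O(km^k)$. On the word RAM, we improve these bounds to $O(m+d(\log\log m/\log m)^2)$ and, for fixed $k$, to $O(m+d^{k/2})$. Under the Strong Exponential Time Hypothesis, these exponents of $d$ are optimal. For an axis and a uniformly random vote, which is the case needed to estimate outer diversity, we compute the exact distance in expected time $O(m^{11/6})$.

## 1 Introduction

A vote is single-peaked if the candidates lie on an axis and each top segment of the vote is an interval of this axis [Black, 1958]. Replacing the axis with a tree gives a wider family of domains [Demange, 1982]. A vote outside such a domain can be brought into it by swapping adjacent candidates, and we ask how fast one can find the least number $d$ of swaps that suffices. This quantity underlies the *outer diversity* of Faliszewski et al. [2026a], which is estimated by averaging $d$ over uniformly random votes.

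For an axis with $m$ candidates, Faliszewski et al. [2014] gave an $O(m^3)$ algorithm. Faliszewski et al. [2026a, Theorems 4.3, 4.5, and 4.6] reduced the time to $O(m^2)$, obtained $O(km^k)$ for trees with $k$ leaves, and proved NP-completeness for arbitrary graphs. These are the best bounds that we know of, and the follow-up study of Faliszewski et al. [2026b] still relies on their algorithm for the axis.

Our contributions are listed below and in Table 1. All algorithms are deterministic and exact, run on the word RAM, and do not know $d$ in advance.

1. For an axis, we compute the distance in time $O(m+d(\log\log m/\log m)^2)$. As $d\le\binom m2$, this is $o(m^2)$ on every input. For trees with a fixed number $k$ of leaves, we obtain $O(m+d^{k/2})$.
2. For an axis and a uniformly random vote, we obtain expected time $O(m^{11/6})$.
3. Under the Strong Exponential Time Hypothesis (SETH), the exponent $k/2$ is optimal for every fixed $k\ge2$. This holds in each range $d\le m^\gamma$ with $2/k<\gamma\le2$. Moreover, an $o(m^2/\log^2m)$ algorithm for the axis would beat the Masek–Paterson bound for longest common subsequences over fixed alphabets.

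| Setting | Previous bound | New bound | Excluded by SETH |
|---|---|---|---|
| Axis | $O(m^2)$ | $O\big(m+d(\frac{\log\log m}{\log m})^2\big)$ | $O(m^{2-\varepsilon})$ |
| Axis, uniformly random vote | $O(m^2)$ | $O(m^{11/6})$ expected | — |
| Tree, fixed number $k$ of leaves | $O(km^k)$ | $O(m+d^{k/2})$ | $O(m^{k-\varepsilon})$ |

*Table 1: Time needed to compute the distance $d$.*

The first result rests on a structural fact: the prefixes of a closest vote approximate those of the input almost as well as any nearby connected set does. Earlier work and borrowed techniques are credited in the sections that use them.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a statement $\varphi$, we let $[\varphi]$ be $1$ if it holds and $0$ otherwise.

### 2.1 Votes and Domains

A *vote* $v$ is a linear order $\succ_v$ on a set $C$ of $m\ge2$ candidates. The position of $c$ is $\mathrm{pos}_v(c)$, starting from $1$ at the top. The distance $\mathrm{swap}(u,v)$ counts the *inversions*, i.e., the pairs that $u$ and $v$ order differently.

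Let $T$ be a tree on $C$. A *state* is a nonempty subset of $C$ that is connected in $T$. The domain $\mathrm{SP}(T)$ contains the votes all of whose top segments are states. We write $\mathrm{SP}$ when $T$ is the path $c_1,\dots,c_m$. Given $T$ and $v$, our task is to compute
$$d=\min_{u\in \mathrm{SP}(T)}\mathrm{swap}(u,v).$$

A *move* turns a state into another one by adding or deleting one candidate. We use two basic facts. If two states intersect, then their union and intersection are states. If $X\subseteq Y$ are states, then $|Y\setminus X|$ moves lead from $X$ to $Y$.

### 2.2 Distance as a Shortest Path

Let $I(x,X)=|\{y\in X: x\succ_v y\}|$. Whenever $X$ and $X\setminus\{x\}$ are distinct states, draw an arc of cost $I(x,X)$ from the former to the latter. Reading a vote from the bottom identifies $\mathrm{SP}(T)$ with the paths from $C$ to singletons. The path of $u$ costs $\mathrm{swap}(u,v)$. The algorithms of Faliszewski et al. [2026a] find a shortest such path by visiting all the states.

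### 2.3 Model of Computation

We use the word RAM with multiplication and words of $w=\Theta(\log m)$ bits. We rely on two known results.

- A set of $n$ word-size integers can be maintained under insertions, deletions, and rank queries in deterministic time $O(1+\log n/\log w)$ per operation [Pătraşcu and Thorup, 2014]. In particular, $\log^{O(1)}m$ integers can be sorted in linear time.
- In the $k$-OV problem, we get $k$ sets of $n$ vectors from $\{0,1\}^D$. We ask if one can pick a vector from each set so that no coordinate equals $1$ in all of them. Under SETH, for every $k\ge2$ and $\varepsilon>0$ there is no algorithm running in time $n^{k-\varepsilon}D^{O(1)}$ [Williams, 2005; see also Abboud et al., 2015].

## 3 Structure of Closest Votes

Fix $v$ and a closest vote $u\in\mathrm{SP}(T)$. Let $V_t$ and $U_t$ be their sets of top $t$ candidates. The *deviation* of a state $X$ of size $t$ is $\mathrm{dev}(X)=|X\setminus V_t|=|V_t\setminus X|$. Put $\rho_t=\mathrm{dev}(U_t)$. The second claim below is an inequality of Diaconis and Graham [1977].

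**Lemma 3.1.** *We have $|\rho_{t+1}-\rho_t|\le1$ for each $t<m$, and $\sum_t\rho_t\le d$.*

*Proof.* We have $\rho_t=t-|U_t\cap V_t|$, and the intersection gains between zero and two members when $t$ grows by one. Next, a candidate $c$ contributes $\max(\mathrm{pos}_v(c)-\mathrm{pos}_u(c),0)$ to the sum. At least this many candidates precede $c$ in $v$ and follow it in $u$. ∎

The next lemma allows us to locate $U_t$ without knowing $u$.

**Lemma 3.2.** *If $X$ is a state of size $t$ and $|U_t\setminus X|\le t/2$, then $|U_t\setminus X|\le16\,\mathrm{dev}(X)$.*

*Proof.* Let $e=\mathrm{dev}(X)$ and $g=|U_t\setminus X|$, and suppose that $g>16e$. Call the members of $X$ *inner* and the other candidates *outer*. Call the members of $X\triangle V_t$ *special*. There are $e$ special candidates of each kind.

We use a ballot-type observation. From a list with at most $e$ special entries, one can drop at most $8e$ initial entries so that in each prefix of the rest, at most one eighth of the entries are special. Indeed, drop the first $j\ge0$ entries, where $j$ maximizes eight times the number of dropped special entries minus $j$. We call this *trimming*.

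We will choose a contiguous window of $u$ and move its inner candidates ahead of its outer ones, keeping the order within both groups. Suppose that this reverses $N$ pairs. A reversed pair with no special member has its inner candidate in $V_t$ and its outer one outside $V_t$, so it stops being an inversion. Hence, if at most $N/4$ reversed pairs have a special member, then the distance to $v$ drops by at least $N/2$.

List the inner candidates from the bottom of $u$ upward and trim this list. The window ends at the first remaining candidate, whose position we denote by $b$. As $g>8e$ inner candidates lie outside $U_t$, we have $b>t$. Each outer candidate of the window is reversed with a prefix of the trimmed list. So at most $N/8$ reversed pairs have a special inner member.

Let $z$ be the first inner candidate in $u$, let $S$ be the set of candidates preceding it, and let $a=|S|$. Since $g\le t/2$, we have $z\in U_t$ and $a\le g$.

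*Case 1: $a\le8e$.* List the outer candidates that follow $z$, from top to bottom, and trim this list. The window starts at the first remaining candidate, in position $s+1$. Since $a+8e<g$, we have $s+1\le t$, and so $N\ge1$. As before, at most $N/8$ reversed pairs have a special outer member. Thus the distance strictly drops.

The new top segments have the form $U_s\cup(U_j\cap X)$ or $U_j\cup(U_b\cap X)$, where $s\le j\le b$. Each is a union of two states containing $z$. So the new vote is in $\mathrm{SP}(T)$, which contradicts the choice of $u$.

*Case 2: $a>8e$.* The window starts at the top of $u$. Each inner candidate in it is reversed with at least $a$ outer ones, of which at most $e$ are special. So again at most $N/8$ reversed pairs have a special outer member. The window has at least $t-8e>g\ge a$ inner candidates. Thus $N>a^2$ and the distance drops by more than $a^2/2$.

In the new vote, $S$ directly follows $U_b\cap X$. The set $(U_b\cap X)\cup S=(U_b\cap X)\cup U_{a+1}$ is a state. Hence we can reorder $S$ so that its members extend $U_b\cap X$ through states, which creates at most $\binom a2$ inversions. The other new top segments are $U_j\cap X$ and $U_j\cup(U_b\cap X)$ for $a<j\le b$, and these are states. Again we obtain a closer vote in $\mathrm{SP}(T)$, a contradiction. ∎

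## 4 Computing the Distance

Restricting a dynamic program to a neighborhood of a reference solution is a classic idea. It was used by Ukkonen [1985] for edit distance and by Karpinski and Schudy [2010] for rank aggregation. In Algorithm 1, both the reference state $Z$ and the radius of the neighborhood change as the computation proceeds. We call each iteration of its loop a *phase*.

> **Algorithm 1: Distance between a vote and $\mathrm{SP}(T)$**
>
> Start with $t=m$, $Z=C$, $\mathcal F=\{C\}$, and $A(C)=0$. Repeat:
> 1. Let $e=\mathrm{dev}(Z)$ and $h=e+1$. Let $t'=t-h$ if $t\ge73h$, and $t'=1$ otherwise.
> 2. Let $\mathcal B$ be the family of states reachable from $Z$ in at most $105h$ moves.
> 3. For each $X\in\mathcal B$ of size $t'$, let $A(X)$ be the least value of $A(Y)$ plus the cost of a path from $Y$ to $X$ within $\mathcal B$, over $Y\in\mathcal F\cap\mathcal B$. Replace $\mathcal F$ with the family of those $X$ that get a finite value.
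> 4. If $t'=1$, return $\min_{X\in\mathcal F}A(X)$. Otherwise, let $Z$ be a member of $\mathcal F$ with the least deviation, and set $t=t'$.

**Lemma 4.1.** *Algorithm 1 returns $d$. Summing over the phases, we have $\sum h=O(m)$ and, for each fixed $k\ge2$, $\sum h^k=O(m+d^{k/2})$. This remains true if each $\mathcal B$ is replaced with a larger family of states.*

*Proof.* Each finite value $A(X)$ is the cost of a path from $C$ to $X$, so the output is at least $d$. We claim that at the start of each phase:

(i) $U_t\in\mathcal F$, and $A(U_t)$ is at most the cost of the path of $u$ from $C$ to $U_t$;

(ii) $e\le\rho_t$ and $|U_t\setminus Z|\le\min(16e,t/2)$.

Both conditions hold initially. Given (ii), we can get from $Z$ to $U_t$ through $Z\cap U_t$ in at most $32e$ moves. As $t-t'<73h$, all of $U_t,\dots,U_{t'}$ belong to $\mathcal B$. Thus (i) holds for $t'$. In particular, the last phase returns at most $d$.

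If the phase is not the last one, let $Z'$ be the next reference state. By (i), $\mathrm{dev}(Z')\le\rho_{t'}$. By (ii), $\rho_t\le17e$, so Lemma 3.1 gives $\rho_{t'}\le18h$. Consequently,
$$|U_{t'}\setminus Z'|\le\rho_{t'}+\mathrm{dev}(Z')\le36h\le t'/2,$$
and Lemma 3.2 gives the rest of (ii).

Each phase but the last decreases $t$ by $h$, so $\sum h=O(m)$. Since $e\le\rho_t$, Lemma 3.1 gives $\rho_t+\dots+\rho_{t-e+1}\ge e^2/2$. These ranges of indices are disjoint for different phases, so $\sum e^2\le2d$. Hence $\sum e^k\le(2d)^{k/2}$, and the bound on $\sum h^k$ follows. ∎

### 4.1 Single-Peakedness on a Tree

It remains to implement a phase efficiently. Like Faliszewski et al. [2026a], we identify a state by its distances from the leaves.

**Theorem 4.2.** *For each fixed $k\ge2$, the distance $d$ from a vote to $\mathrm{SP}(T)$, where $T$ has $k$ leaves, can be computed in time $O(m+d^{k/2})$.*

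*Proof.* By Lemma 4.1, it suffices to spend $O(m)$ time on preprocessing and $O(h^k)$ on each phase.

Let $\ell_1,\dots,\ell_k$ be the leaves, and precompute their distances to all vertices. The $i$-th *gate* of a state $X$ is its vertex closest to $\ell_i$. Let $\delta_i(X)$ be the distance of this gate from $\ell_i$. Every vertex outside $X$ lies on the path from some leaf to the corresponding gate, so
$$X=\{y:\mathrm{dist}(\ell_i,y)\ge\delta_i(X)\text{ for all }i\}.$$
We store a state as its tuple of gates. Each vertex that can be deleted is a gate, and each vertex that can be added is adjacent to one. All degrees are at most $k$. Thus testing membership, listing the moves, and making a move take constant time.

A move shifts each gate by at most one edge. So $\mathcal B$ can be generated by breadth-first search and stored in an array of size $O(h^k)$, indexed by the numbers $\delta_i(X)-\delta_i(Z)$. Let $W$ be the set of vertices within distance $105h$ of a gate of $Z$. Then $|W|=O(h)$, and each move within $\mathcal B$ adds or deletes a member of $W$.

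Root $T$ at $\ell_1$ and number its vertices in preorder. Each state is a rooted subtree with at most $k$ rooted subtrees removed. It is therefore a union of $O(1)$ intervals, which we can find in constant time. The set $W$ is a union of $k$ states, so it also consists of $O(1)$ intervals. Hence, for any function on $W$, after computing its prefix sums in time $O(h)$ we can sum it over any $X\cap W$ in constant time.

We maintain the list $Z\triangle V_t$, which has length $2e$. Since $I(x,V_t)=\max(t-\mathrm{pos}_v(x),0)$, this list gives $I(x,Z)$ for all $x\in W$ in total time $O(h^2)$. For each $x\in W$, we also prepare the prefix sums of $y\mapsto[x\succ_vy]$. Then every arc cost
$$I(x,X)=I(x,Z)+I(x,X\cap W)-I(x,Z\cap W)$$
is available in constant time. Step 3 is a shortest-path computation in an acyclic graph, so it takes time $O(h^k)$. We charge the scan of the old family $\mathcal F$ to the phase that created it.

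In step 4, we compare deviations by summing $y\mapsto[\mathrm{pos}_v(y)>t']$ over the sets $X\cap W$. The next list is contained in $(Z\triangle V_t)\cup W\cup(V_t\setminus V_{t'})$, so we obtain it in time $O(h)$. ∎

### 4.2 The Classic Single-Peaked Domain

On an axis, the states of a phase form a grid, and we can process many of them at once. We use the tabulation method of Masek and Paterson [1980], with two levels of blocks as in the work of Bille and Farach-Colton [2008]. The extra difficulty is that neighboring values in our grid may differ by large amounts.

A *comparison grid* has nodes $\{0,\dots,p\}\times\{0,\dots,q\}$ and is given by integers $a_i,\alpha_i$ for $i\in[p]$ and $b_j,\beta_j$ for $j\in[q]$. Its arcs have the following costs:
$$\begin{aligned}(i-1,j)\to(i,j):&\quad\alpha_i-|\{j'\le j:a_i<b_{j'}\}|,\\(i,j-1)\to(i,j):&\quad\beta_j-|\{i'\le i:b_j<a_{i'}\}|.\end{aligned}$$
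Each subrectangle is again a comparison grid, with adjusted $\alpha$ and $\beta$. The nodes of one antidiagonal are *sources* and have initial values, possibly infinite. The *value* of a node is the least sum of a source's initial value and the cost of a path from this source to the node. We seek the values on a given *target* antidiagonal.

Let $\lambda=\lfloor c\log m/\log\log m\rfloor$ for a small constant $c>0$. We may assume that $m$ is large.

**Lemma 4.3.** *After $O(m)$ preprocessing, each comparison grid with $p,q\le n$ and $O(\log m)$-bit data can be solved in time $O(n+n^2/\lambda^2)$.*

*Proof.* Let $\Lambda=\lambda^2$. Cut the grid into tiles with sides at most $\Lambda$, where neighboring tiles share their boundary, and process them in lexicographic order.

The *entries* of a tile are its first row, its first column, and its sources. Their values are known when we reach the tile. We must find the values in its last row, in its last column, and at its targets. We must also adjust $\alpha$ and $\beta$ for the next tiles. It suffices to do all this in time $O(n')$, where $n'=\min(n,\Lambda)$.

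First we make all the numbers small. We sort the tile's numbers $a_i$ and $b_j$ and replace them with their ranks. The sorted order also gives the adjusted $\alpha$ and $\beta$. Next, in the tile's own coordinates, we subtract $\sum_{i'\le i}\alpha_{i'}+\sum_{j'\le j}\beta_{j'}$ from the value of each node $(i,j)$. This has the effect of setting $\alpha=\beta=0$. Each path in the tile now has cost in $[-K,0]$, where $K=2\Lambda^2$.

Then we sort the finite entry values, shift the smallest one to zero, and shrink every gap larger than $K$ to $K+1$. The difference of two entry values either stays the same, or keeps its sign and exceeds $K$ in absolute value both before and after the change. So, for each node, the optimal choices of an entry and a path do not change. We label each node with its new value and the index of an optimal entry. From this label, the original value can be recovered in constant time.

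Each label, each rank, and each adjusted $\alpha_i$ or $\beta_j$ within the tile now has $O(\log\log m)$ bits. Cut the tile into subtiles with sides at most $\lambda$. The input of a subtile consists of $O(\lambda)$ such numbers, together with its shape and the locations of the two antidiagonals. For small enough $c$, it fits in $\frac12\log_2m$ bits. We tabulate the outputs for all possible inputs once, in time $\sqrt m\log^{O(1)}m$.

Each input is assembled from a constant number of packed words. These are either outputs of neighboring subtiles or are prepared for the whole tile in time $O(n')$. There are $O(1+n'^2/\lambda^2)=O(n')$ subtiles, and each takes constant time. Unpacking the required labels takes time $O(n')$ as well. ∎

**Theorem 4.4.** *The distance $d$ from a vote to $\mathrm{SP}$ can be computed in time $O(m+d(\log\log m/\log m)^2)$.*

*Proof.* Represent the state $\{c_{\ell+1},\dots,c_{m-r}\}$ by the pair $(\ell,r)$. In each phase, take the smallest rectangle containing all states within $105h$ of $Z$ in both coordinates. Let $\mathcal B$ consist of the states in it. Its lowest corner $(\ell_0,r_0)$, its first row, and its first column are all states.

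Put $a_i=\mathrm{pos}_v(c_{\ell_0+i})$ and $b_j=\mathrm{pos}_v(c_{m+1-r_0-j})$. Let $\alpha_i$ and $\beta_j$ be the costs of the arcs along the two sides that meet at $(\ell_0,r_0)$. By the definition of $I$, the arcs between states have exactly the costs of this comparison grid. States of sizes $t$ and $t'$ form two antidiagonals, and no path to the latter visits a node that is not a state. Thus Lemma 4.3 performs step 3 in time $O(h+h^2/\lambda^2)$.

To find $\alpha$ and $\beta$, we move a state $X$ from $Z$ to the corner and then along the two sides, in $O(h)$ moves. We keep the positions in $v$ of the members of $X\setminus V_t$ and of $V_t\setminus X$ in two Pătraşcu–Thorup structures. Two rank queries then give $I(x,X)$. The total time is $O(h(1+\log h/\log\log m))$. This is $O(h)$ for $h\le\log^3m$, and $O(h^2/\log^2m)$ otherwise.

Step 4 takes time $O(h)$, because consecutive states on an antidiagonal differ by exchanging one candidate. We update $Z\triangle V_t$ as in Theorem 4.2. Lemma 4.1 with $k=2$ now bounds the total time by $O(m+d/\lambda^2)$. ∎

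### 4.3 Random Votes

For uniformly random votes we use a different algorithm, in the style of coarse-to-fine dynamic programming [Raphael, 2001]. It exploits the known lattice structure of $\mathrm{SP}$ [see Monjardet, 2009].

For $i<j$, let $\sigma_{ij}=\sigma_{ji}$ be $1$ if $c_i\succ_vc_j$, and $-1$ otherwise. Let $\sigma_{ii}=0$. A *down-set* is a set $S$ of cells of $[m]^2$ that is closed downward in the coordinatewise order. Its *weight* $\sigma(S)$ is the sum of its entries. Let $\mathrm{opt}$ be the least weight of a down-set, and let $u_0$ be the vote $c_1\succ\dots\succ c_m$.

**Lemma 4.5.** *For $\mathrm{SP}$, we have $d=\mathrm{swap}(u_0,v)+\mathrm{opt}/2$.*

*Proof.* For a vote $u$, let $S(u)=\{(i,j):i<j,\ c_j\succ_uc_i\}$. Then $\mathrm{swap}(u,v)=\mathrm{swap}(u_0,v)+\sigma(S(u))$.

The sets $S(u)$ with $u\in\mathrm{SP}$ are exactly the down-sets of the triangle $\{(i,j):i<j\}$. Indeed, such a down-set either contains all cells $(1,j)$ or contains no cell $(i,m)$. These two options correspond to ranking $c_1$ or $c_m$ last, and we continue by induction.

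A down-set of the square meets both open triangles in down-sets. Conversely, a down-set of one triangle extends, by reflection and by adding diagonal cells, to a down-set of the square with twice the weight. ∎

To form *$B$-tiles*, we cut $[m]$ into consecutive blocks of length $B$, the last one possibly shorter, and take products of two blocks. Along a diagonal of tiles, all the cells of each tile lie below all those of the next one. A cell is *$E$-ambiguous* if it belongs to some, but not all, down-sets of weight at most $\mathrm{opt}+E$.

We show that few cells are ambiguous. The argument is related to the gap bounds of Beier and Vöcking [2006], and its monotonicity step is the usual lattice argument [Topkis, 1978].

**Lemma 4.6.** *For a uniformly random vote and $E\ge m$, the expected number of $E$-ambiguous cells is $O(m^{3/2}E^{1/3})$.*

*Proof.* Let $s=\lceil m^{1/2}E^{1/3}\rceil$. We may assume that $s\le m$ and $m\ge100$, as otherwise the bound is trivial. Call an $s$-tile *split* if one down-set of weight at most $\mathrm{opt}+E$ contains it and another one is disjoint from it.

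On a diagonal of tiles, every tile lying strictly between two tiles with ambiguous cells is split. So all but $O(ms)$ ambiguous cells lie in split tiles that have full size and are off the main diagonal. We will show that each such tile is split with probability $O(E\sqrt m/s^2)$. This gives the bound $O(ms+Em^{5/2}/s^2)=O(m^{3/2}E^{1/3})$.

By symmetry, consider a tile $Q=J_1\times J_2$ with $p=\max J_1<\min J_2$. Generate $v$ by sorting independent standard normal variables $x_1,\dots,x_m$ in decreasing order, breaking ties in favor of smaller indices. Define
$$G(x)=\min_{S\supseteq Q}\sigma(S)-\min_{S\cap Q=\emptyset}\sigma(S),$$
where $S$ ranges over down-sets. If $Q$ is split, then $|G(x)|\le E$.

Form $x'$ by adding $\theta>0$ to each of $x_1,\dots,x_p$. Its matrix $\sigma'$ is entrywise at least $\sigma$. Let $S_1$ attain the first minimum for $x'$, and let $S_0$ attain the second one for $x$. Using $S_1\cap S_0$ and $S_1\cup S_0$ in the other two minima gives $G(x')\ge\sigma'(S_1\setminus S_0)$ and $G(x)\le\sigma(S_1\setminus S_0)$. Since $Q\subseteq S_1\setminus S_0$, we get
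$$G(x')-G(x)\ge2\,|\{(i,j)\in Q:0<x_j-x_i\le\theta\}|.\tag{1}$$

Put $\eta=10E/s^2$. As $E\le s^3/m^{3/2}$, we have $\eta\le10/\sqrt m\le1$. Let $Y(x)$ count the cells $(i,j)\in Q$ with $0<x_j-x_i\le\eta$. The density of $x_j-x_i$ exceeds $1/5$ on $[0,1]$, so $Y$ has mean $\mu\ge2E$.

Cells with no common index are counted independently. Given that a cell is counted, another one that shares an index with it is counted with probability at most $\eta$. Hence the variance of $Y$ is at most $\mu(1+2s\eta)$. By Chebyshev's inequality and $s\le E$,
$$\Pr[Y\le E]\le 2/E+40/s=O(\eta).$$

Let $\mathcal E=\{x:|G(x)|\le E\text{ and }Y(x)>E\}$. By (1), if $x\in\mathcal E$ and $\theta\ge\eta$, then $x'\notin\mathcal E$. So every line in the direction of our shift meets $\mathcal E$ in a set of diameter at most $\eta\sqrt m$. The component of $x$ in this direction is standard normal and independent of the orthogonal component. Thus $\Pr[\mathcal E]\le\eta\sqrt m$, and $Q$ is split with probability $O(\eta\sqrt m)$, as required. ∎

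**Theorem 4.7.** *There is a deterministic algorithm that computes the distance from every vote to $\mathrm{SP}$, and whose expected running time on a uniformly random vote is $O(m^{11/6})$.*

*Proof.* We maintain down-sets $S^-\subseteq S^+$, initially $\emptyset$ and $[m]^2$. There is one round for each power of two $B\le m$, in decreasing order. In round $B$, a down-set is *eligible* if it is a union of $B$-tiles and lies between $S^-$ and $S^+$. An eligible set is *good* if its weight is within $4mB$ of the least eligible weight. We replace $S^-$ with the intersection of all good sets, and $S^+$ with their union.

Fix an optimal down-set $S^*$. We claim that $S^-\subseteq S^*\subseteq S^+$ throughout. Each diagonal has at most one tile that is partly in $S^*$, so such tiles have at most $4mB$ cells in total. Removing all of them from $S^*$ gives an eligible set, and so does adding all of them. Both sets have weight at most $\mathrm{opt}+4mB$, so they are good. This proves the claim and shows that every good set has weight at most $\mathrm{opt}+8mB$. In the last round, the least eligible weight is $\mathrm{opt}$, and Lemma 4.5 gives $d$.

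For the implementation, we first run merge sort on the positions $\mathrm{pos}_v(c_1),\dots,\mathrm{pos}_v(c_m)$. We keep the sorted list and the number of inversions of each block. The weight of a $B$-tile can then be found in time $O(B)$ by merging.

Let $n_B$ be the number of $B$-tiles in $S^+\setminus S^-$. An eligible set is a nonincreasing sequence of column heights, each from a given range. Its weight relative to $S^-$ is a sum of one term per column. A forward and a backward pass with running minima give, for each column and height, the least weight of an eligible set with this height. This determines the new $S^-$ and $S^+$ in time $O(n_B+m/B)$. So the round takes time $O(|S^+\setminus S^-|/B+m)$.

The first round takes time $O(m)$. At the start of each later round $B$, all cells of $S^+\setminus S^-$ are $16mB$-ambiguous. By Lemma 4.6, the expected total time is
$$O\Big(m\log m+\sum_B m^{11/6}B^{-2/3}\Big)=O(m^{11/6}).\qquad∎$$

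## 5 Lower Bounds

Our hard instances are subdivided stars. Finding the linear extension of a partial order that is closest to a given ranking is known to be NP-hard [Brandenburg et al., 2013], and Brandenburg and Gleißner [2016] studied this problem for disjoint chains. Our aim is the exact exponent for each number of leaves. The overall approach follows SETH-based bounds for string comparison [Abboud et al., 2015; Bringmann and Künnemann, 2015].

### 5.1 From Walks to Votes

Consider $k\ge2$ strings $w_1,\dots,w_k$ over an alphabet $\Sigma$, each of length at least two, and tables $f_{pq}\colon\Sigma^2\to\{-1,0,1,2\}$ for $p<q$. Each string has a pointer, and it *shows* the letter under this pointer. A *walk* moves all pointers from the first positions to the last ones, advancing one pointer by one position at a time.

Two positions in different strings *meet* if they are pointed to simultaneously. The meeting is *born* at the first such time. A meeting of position $i$ of $w_p$ with position $j$ of $w_q$ costs $f_{pq}(w_p[i],w_q[j])$, regardless of how long it lasts. The cost of a walk is the total cost of its meetings.

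The next proof combines the construction of McGarvey [1953] with concatenation of votes. Faliszewski et al. [2026a] use the latter for their 4-alignment domain.

**Lemma 5.1.** *Let the strings have total length $n$. There is a number $N=O(k^2|\Sigma|^4n)$ with the following property. For each $m\ge2N$ we can construct, in time $O(m\log m)+n(k|\Sigma|)^{O(1)}$, a subdivided star $T$ with $k$ leaves and $m$ vertices, a vote $v$, and an integer $K$, such that $d\le N^2$ and*
$$d=K+2\cdot(\text{least cost of a walk}).$$
*For $k=2$, the tree $T$ is a path.*

*Proof.* Let $(p,i)$ denote the *step* of string $p$ from position $i$ to $i+1$. A walk is an interleaving of the $k$ sequences of steps. Position $i$ of $w_p$ misses position $j$ of $w_q$ exactly if $(p,i)$ precedes $(q,j-1)$ or $(q,j)$ precedes $(p,i-1)$. These conditions exclude each other, and we treat a condition as false if one of its steps does not exist.

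Collecting terms, the cost of a walk is a constant plus $\sum g(x,y)[x\text{ precedes }y]$. The sum is over steps $x=(p,i)$ and $y=(q,j)$ with $p<q$, and
$$g(x,y)=f_{pq}(w_p[i+1],w_q[j])-f_{pq}(w_p[i],w_q[j+1]).$$
We have $|g|\le3$. Also, $g$ depends only on the *types* of the steps, where $(p,i)$ has type $(p,w_p[i],w_p[i+1])$.

Let $X$ and $Y$ list the steps of two types, and let $R$ list the other steps. Consider the rankings $XYR$ and $\overleftarrow R\,\overleftarrow X\,\overleftarrow Y$, where an arrow denotes reversal. Both put $X$ ahead of $Y$, and they disagree on all other pairs. For each two types from different strings, take $|g|$ such pairs of rankings, oriented according to the sign of $g$. Add one more ranking and its reverse. We get $J=O(k^2|\Sigma|^4)$ rankings, of which exactly $J/2+g(x,y)$ put $y$ ahead of $x$, for all $x,y$ as above.

Create copies $x^1,\dots,x^J$ of each step $x$, and let $N$ be the total number of copies. String $p$ gives a path, its *leg*, that goes through its steps in order and replaces each step $x$ with the *block* $x^J,\dots,x^1$. Add a path $P$ with $m-N\ge N$ new vertices. Attach the start of leg $1$ to one end of $P$, and the starts of all other legs to the other end. The vote $v$ ranks $P$ first, in path order. Then, for $a=1,\dots,J$, it ranks the copies with superscript $a$ according to the $a$-th ranking.

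Call a vote *normal* if it begins with $P$, as $v$ does, and continues with an interleaving of the legs. Normal votes belong to $\mathrm{SP}(T)$ and are within distance $N^2$ of $v$.

*Some closest vote is normal.* Take $u\in\mathrm{SP}(T)$, and let $S$ be the set of copies that precede all of $P$. By connectivity, $S$ is an initial segment of one leg, and the remaining copies of each leg appear in their leg order. Move $P$ to the top, ordered as in $v$, and put $S$ in its leg order. This removes at least $|S|N$ inversions and creates at most $\binom{|S|}2$.

*Some closest normal vote keeps all blocks contiguous.* Among the closest normal votes, take the one with the lexicographically least sequence of leg numbers. Suppose that $x^{a+1}$ and $x^a$ are separated by a nonempty segment $S$, necessarily from other legs. Let
$$\Delta(z)=\sum_{y\in S}\big([z\succ_vy]-[y\succ_vz]\big).$$
Moving $x^{a+1}$ to just after $S$ changes the distance by $\Delta(x^{a+1})$. Moving $x^a$ to just before $S$ changes it by $-\Delta(x^a)$. By optimality, both changes are nonnegative. Since $x^a\succ_vx^{a+1}$, their sum is nonpositive, so both are zero. One of the two changes makes the sequence of leg numbers lexicographically smaller, a contradiction.

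Normal votes with contiguous blocks correspond to walks. If the block of $x$ precedes that of $y$, then there are $\binom J2+J/2+g(x,y)=J^2/2+g(x,y)$ inversions between them. In the opposite order there are $J^2/2-g(x,y)$. Hence the distance of such a vote from $v$ is a constant $K$ plus twice the cost of its walk. We find $K$ by evaluating both quantities for one walk. ∎

### 5.2 Optimality of the Exponents

We now express $k$-OV through walks. The difficulty is that costs involve only two strings at a time, while orthogonality depends on all $k$ vectors.

**Lemma 5.2.** *Given a $k$-OV instance, we can construct in time $n(kD)^{O(1)}$ a walk instance with $k$ strings of length $O(nD)$ and with $|\Sigma|=O(D)$. It has a walk of negative cost if and only if the $k$-OV instance has a solution.*

*Proof.* We use two *idle* letters, $\#_1$ and $\#_2$, and letters $(c,b)$ with a *level* $c\in\{0,\dots,D+1\}$ and a *bit* $b$. A vector $x$ is encoded by the word
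$$(0,0)\,(1,x[1])\cdots(D,x[D])\,(D+1,0).$$
String $w_p$ lists the words of the vectors from the $p$-th set, with $\#_1\#_2$ before each word and at the end.

A meeting of level-$0$ positions of strings $1$ and $2$ is a *reward* and costs $-1$. A meeting is a *conflict* and costs $2$ if at least one of the following holds:

- (C1) The two letters have levels that differ by at least two.
- (C2) String $p$ shows $(c,1)$ and string $p+1$ shows level $c+1$, with string indices taken modulo $k$.
- (C3) String $p\in\{1,2\}$ shows level $0$, and a string $q\ge3$ shows neither level $0$ nor $\#_p$.

All other meetings are free.

Suppose that there is a solution. Whenever all strings show $\#_1$, we can bring each of them to any later $\#_2$ without conflicts. To do so, first move string $1$ to its destination. Then advance strings $3,\dots,k$ by one step, move string $2$, and finally move strings $3,\dots,k$ one after another.

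In this way, we stop each string just before the word of its solution vector. Next, strings $k,\dots,1$ enter level $0$, in this order, which gives a reward. For $c=0,\dots,D$, we pick a string $p$ whose bit at level $c$ is zero, taking $p=k$ for $c=0$. We then advance strings $p+1,\dots,k,1,\dots,p$ to level $c+1$, in this order. Finally, all strings step to $\#_1$, and we bring them to their ends as above. No conflict arises, so the cost is negative.

Now suppose that there is no solution, and fix a walk. Let its rewards be born at times $\tau_1<\dots<\tau_s$. Put $\tau_0=-\infty$ and $\tau_{s+1}=\infty$. We claim that for each $j\in[s]$, a conflict is born in the open interval $(\tau_{j-1},\tau_{j+1})$. Each time lies in at most two such intervals. So the claim gives at least $s/2$ conflicts, and the cost is nonnegative.

Assume that the claim fails for $j$. We first show that no conflict of type (C3) is present at time $\tau_j$. This is immediate for $j=1$. For $j>1$, such a conflict would have been born no later than $\tau_{j-1}$. Thus one of strings $1$ and $2$ would stay at level $0$ from $\tau_{j-1}$ to $\tau_j$. The other one must then move to a new word, and when it enters level $2$, a conflict of type (C1) is born. This contradicts our assumption.

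A string cannot show both $\#_1$ and $\#_2$, so at time $\tau_j$ all strings show level $0$. The $k$ vectors that they point to have a common $1$ in some coordinate $c$. Let $\tau>\tau_j$ be the first time when some string $q$ enters level $c+1$. We have $\tau<\tau_{j+1}$, because a further reward requires a string to traverse its whole word. At time $\tau$, string $q-1$ shows either a level below $c$ or the letter $(c,1)$. So a conflict of type (C1) or (C2) is born, a contradiction. ∎

**Theorem 5.3.** *Assume SETH, and fix $k\ge2$, $\gamma\in(2/k,2]$, and $\varepsilon>0$. No algorithm computes the distance to $\mathrm{SP}(T)$ in time $O(m^{\gamma k/2-\varepsilon})$, even if $T$ is a subdivided star with $k$ leaves and $d\le m^\gamma$. In particular, time $O(m^{k-\varepsilon})$ is impossible, and so is $O(m^{2-\varepsilon})$ for $\mathrm{SP}$.*

*Proof.* Apply Lemmas 5.2 and 5.1, which give $N=nD^{O(1)}$. Take $m=\max(2N,\lceil N^{2/\gamma}\rceil)$, so that $d\le N^2\le m^\gamma$. The supposed algorithm would solve $k$-OV in time
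$$\big(n^{2/\gamma}\log n+n^{k-2\varepsilon/\gamma}\big)D^{O(1)}.$$
Both exponents of $n$ are below $k$, which contradicts SETH. ∎

The same reduction strengthens the NP-completeness result of Faliszewski et al. [2026a] from graphs to trees.

**Corollary 5.4.** *For subdivided stars, deciding if the distance is at most a given number is NP-complete, and it is W[2]-hard when parameterized by the number of leaves.*

*Proof.* Membership in NP is clear. Given a graph, associate with each vertex the vector that is zero exactly on its closed neighborhood. Then $k$ copies of this set of vectors form a positive $k$-OV instance exactly if the graph has a dominating set of size at most $k$. This problem is NP-hard and W[2]-hard for parameter $k$ [Downey and Fellows, 1995]. Our reduction takes time polynomial in $n$, $D$, and $k$, and it produces $k$ leaves. ∎

### 5.3 Logarithmic Factors

Over a fixed alphabet, the length of a longest common subsequence (LCS) of two strings of length $n$ can be found in time $O(n^2/\log^2n)$ [Masek and Paterson, 1980]. We know of no better published bound. By the next result, improving the worst-case bound of Theorem 4.4 by a factor of $\omega((\log\log m)^2)$ would give one.

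**Theorem 5.5.** *For each fixed alphabet, computing the LCS length of two strings of length $n$ reduces in time $O(n\log n)$ to computing one distance to $\mathrm{SP}$ with $O(n)$ candidates.*

*Proof.* Take two new letters, $\bot$ and $\star$. In both strings, replace each symbol $a$ with $a\bot\star\bot$, and put $\bot$ in front. A meeting of two equal original symbols is a reward and costs $-1$. A meeting of an original symbol with $\star$ costs $1$. Other meetings are free. By Lemma 5.1, it suffices to show that the least cost of a walk is $-L$, where $L$ is the LCS length.

Given a common subsequence, let the two pointers visit each matched pair together. At all other times, move one pointer while the other rests on $\bot$. For a longest common subsequence, this costs $-L$.

Conversely, list the rewards of a walk in order of birth. If a reward shares a position with the preceding one, then between their births the other pointer passes a $\star$, at cost $1$. The rewards that share no position with their predecessors increase strictly in both strings, so there are at most $L$ of them. Hence the cost is at least $-L$. ∎

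## 6 Conclusions

On trees with a fixed number $k$ of leaves, the distance to the single-peaked domain can be computed in time $O(m+d^{k/2})$, and under SETH this exponent is optimal. On an axis, we save almost two logarithmic factors in the worst case, and a polynomial factor on the random votes used to estimate outer diversity.

We have no matching lower bound for random votes, and it is natural to ask if near-linear expected time is possible. We also leave open whether the factor $(\log\log m)^2$ can be removed, and whether our algorithms extend to votes single-peaked on a circle.
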